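\documentclass[aps,preprint]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\Qb}{\bar Q}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pcl}{\psi_{\rm cl}}
\newcommand{\bP}{{\bf P}}
\newcommand{\Tr}{\mathop{\rm Tr}\nolimits}

\begin{document}

\title{The Accuracy of Bayesian Density Estimation with a Gaussian Amplitude}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Holy proposed writing an unknown density as the square of a gaussian
field conditioned to have unit norm, and studied the posterior by
expanding about one of its many saddle points. Two results are proved
here without that expansion. The first holds for every centered,
square-integrable gaussian field with at least two modes and with
positive, finite variance at each point. The ordinary Bayes posterior is
Hellinger consistent at exactly those densities which lie in the
Hellinger support of the prior. No Kullback--Leibler, smoothness or tail
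condition is needed. At finite sample size its squared error is at most a
complexity term plus a multiple of $\beta\ln(e+1/\beta)$, where $\beta$
is the squared Hellinger approximation error plus the fraction of data
altered by an adversary. The logarithm cannot be removed in general. The
second result assumes a non-negative propagator, with the normalization
imposed by a Lagrange multiplier. It bounds, for every data set, the
error of the one-loop formulas for the evidence and for the Laplace
transform of Holy's $\chi^2$. For exponential propagators and densities
that are continuous and positive on a cube, this proves the leading
exponent in Holy's large-sample law and extends it to all dimensions,
provided the number of correlation volumes diverges but is $o(N/\ln N)$
for $N$ data points.
\end{abstract}
\maketitle

Someone who rolls a loaded die often enough will learn its bias from
Bayes' rule, provided only that the prior gave some weight to every
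neighborhood of the truth. With infinitely many possible outcomes this is
false: the truth may lie in the support of the prior while the posterior
settles somewhere else \cite{Freedman}. Bayes' rule can also be fragile.
If the data are modeled as gaussian with unknown mean, one misrecorded
point can move the posterior arbitrarily far. In both cases the trouble
comes from outcomes to which the model assigns very little probability.

The general theory avoids this trouble by measuring closeness to the
truth with the Kullback--Leibler divergence \cite{KLtheory}. This
includes the theory of gaussian priors on the logarithm of the density
\cite{vdVvZ} and of incorrect models \cite{KvdV}. Hellinger neighborhoods
may be used instead if likelihood ratios are controlled by assumption
\cite{ratios}. Bounds that hold for every distribution, in terms of the
Hellinger distance alone, are known for estimators built from tests
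\cite{Birge} and for substitutes for the posterior in which the
likelihood is replaced by a robust criterion \cite{BB,pseudo}.

A different line of work treats the density as a field
\cite{GG,BCS,Holy}. Holy \cite{Holy} set $Q=\psi^2$, following Good and
Gaskins \cite{GG}, and gave the amplitude $\psi$ a gaussian weight on the
unit sphere. He expanded about the positive saddle point, obtained the
law of a binless $\chi^2$, and suggested that the method should work in
higher dimensions. The expansion is not controlled. Each of the $N$ data
points makes the posterior vanish on a hyperplane, so there may be $2^N$
local maxima, one for each pattern of signs. Later work has treated the
positive maximizer in higher dimensions \cite{KPM}. The same likelihood
occurs for the permanental point process \cite{MM}, where the expansion
is used in practice \cite{WB} and posterior convergence rates have been
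obtained for smooth intensities \cite{GL}.

Here we study the full posterior, including all signs. Theorem~1 shows
that for a gaussian amplitude, Bayes' rule itself has a guarantee of the
kind that motivated its robust substitutes, up to one logarithm. To our
knowledge, no such bound was known for gaussian process priors on
densities. Theorem~2 bounds the error made by keeping a single saddle
point.

Which priors are allowed? Let $(\Omega,\nu)$ be a $\sigma$-finite measure
space and $\|\cdot\|$ the norm of $L^2(\nu)$. Integrals with no measure
shown are with respect to $\nu$. Take real orthonormal functions
$e_1,e_2,\ldots$, at least two in number, and variances
$v_1\ge v_2\ge\cdots>0$, such that
\begin{equation}
\sum_jv_j<\infty,\qquad 0<\sum_jv_je_j(x)^2<\infty\quad
\hbox{for all }x\in\Omega .
\label{eq:assume}
\end{equation}
Let $\mu$ be the law of $\psi=\sum_jy_je_j$, where the $y_j$ are
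independent centered gaussians with variances $v_j$. The series converges
almost surely, both in $L^2$ and at each fixed $x$. (At a point of zero
variance the likelihood would vanish identically.)

The prior is proportional to $\sigma=\delta(1-\|\psi\|^2)\,\mu$. To
define this measure, write $y_1+iy_2=\varrho e^{i\varphi}$, let $p$ be
the Lebesgue density of $(y_1,y_2)$, and put
$\psi_\flat=\sum_{j\ge3}y_je_j$. Then
\begin{equation}
\int F\,d\sigma=\frac12\,\E\left[1_{\{\|\psi_\flat\|<1\}}
\int_0^{2\pi}(Fp)\big|_{\varrho=\varrho_0}\,d\varphi\right],
\qquad \varrho_0^2=1-\|\psi_\flat\|^2 .
\label{eq:sigma}
\end{equation}
Given data $x_1,\ldots,x_N$, the posterior is
\begin{equation}
\Pi(d\psi)=\frac{M(\psi)\,\sigma(d\psi)}{\int M\,d\sigma},\qquad
M(\psi)=\prod_{i=1}^N\psi(x_i)^2 .
\end{equation}
Holy's prior on a circle is the case of Fourier modes with wave numbers
$k_j$ and $v_j=1/(1+\ell^2k_j^2)$, since a mass term is constant on the
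sphere.

How close does the posterior come to the truth? Let
$\bar x_1,\ldots,\bar x_N$ be drawn independently from a density $\Qb$.
Before we see them, an adversary may inspect the sample and replace up to
$m$ of its points by any points of $\Omega$. The result is
$x_1,\ldots,x_N$. Define
\begin{equation}
H(\psi)=\Big\|\,|\psi|-\sqrt{\Qb}\,\Big\|,\qquad
\Lambda=\frac12\sum_j\ln(1+2Nv_j),\qquad
\|h\|_\mu^2=\sum_j\frac{h_j^2}{v_j},
\end{equation}
where $h=\sum_jh_je_j$. Thus $H$ is the Hellinger distance from $\psi^2$
to $\Qb$. Put $A_r=\{\psi:H(\psi)^2\ge r\}$ and $L_r=\ln(e+1/r)$, with
$0\cdot L_0=0$.

\medskip\noindent{\bf Theorem 1.} {\em There are absolute constants
$c,C>0$ with the following property. Assume Eq.~(\ref{eq:assume}). Let
$\Qb$ be any density, $N\ge2$, and $h$ any function with
$\|h\|_\mu<\infty$. Set
\begin{equation}
\beta=H(h)^2+\frac mN,\qquad
R=\beta L_\beta+\frac{\|h\|_\mu^2+\Lambda+\ln(N+1/v_2)}{N}.
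\label{eq:R}
\end{equation}
If $CR\le r\le1$, then with probability at least $1-Ce^{-cNr/L_r}$, for
all choices of the adversary,
\begin{equation}
\Pi(A_r)\le e^{-cNr}.
\label{eq:main}
\end{equation}
Moreover, $\E\int H^2\,d\Pi\le CR$.}

\medskip\noindent{\bf Corollary 1.} {\em Fix a prior satisfying
Eq.~(\ref{eq:assume}), and let $m=o(N)$. Then $\Pi(A_r)\to0$ almost
surely for every $r>0$ if and only if every Hellinger ball about $\Qb$
has positive prior probability. If the $e_j$ are complete, this holds for
every density $\Qb$.}

\medskip
To deduce the corollary, note that either the support condition or
completeness provides finite sums $h$ with $H(h)$ as small as we please.
Dominated convergence gives $\Lambda/N\to0$. So for fixed $r\le1$ we have
$CR\le r$ for all large $N$, and the Borel--Cantelli lemma applies.
Conversely, a ball of prior probability zero has posterior probability
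zero.

For example, Holy's prior on the unit circle learns even a density with
$\int\Qb\ln\Qb=\infty$, whose Kullback--Leibler divergence from almost
every density drawn from the prior is infinite. For this prior
$\Lambda\le C(\sqrt N/\ell+\ln N)$. If $\sqrt{\Qb}$ has a
square-integrable derivative and $m=0$, the choices $h=\sqrt{\Qb}$ and
$\ell=N^{1/6}$ give $R=O(N^{-2/3})$, with no lower bound on $\Qb$. On
$\mathbb R^d$, Hermite functions with any summable positive variances
give a posterior that is consistent at every density, however heavy its
tails.

We turn to the proof, in which $c$ and $C$ may change from line to line.
We first replace the constraint by a Lagrange multiplier. The measure
$\mu_N=e^{\Lambda-N\|\psi\|^2}\mu$ is the gaussian law with variances
$v_j/(1+2Nv_j)$. Its covariance $K$ satisfies
\begin{equation}
\int K(x,x)=\sum_j\frac{v_j}{1+2Nv_j}\le\frac\Lambda N .
\label{eq:trace}
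\end{equation}
Let $G$ be the probability measure proportional to $M\mu_N$. We shall
prove Eq.~(\ref{eq:main}) for $G$, and then restore the constraint.

One elementary estimate is needed in both halves of the paper. If $w$ is
a centered gaussian of variance $s^2\le1$, then
\begin{equation}
\E\ln(1+w)^2=\E\ln|1-w^2|=-s^2+O(s^4).
\label{eq:logs}
\end{equation}
Indeed, Taylor's theorem applies on $w^2\le1/2$, and the rest contributes
$O(e^{-c/s^2})$ by the Cauchy--Schwarz inequality. It follows that any
gaussian $Y$ with mean $a$ and variance $s^2>0$ obeys
\begin{equation}
\E\ln Y^2\ge\ln(a^2+s^2)-\frac{C_0s^2}{a^2+s^2}
\label{eq:anti}
\end{equation}
for an absolute $C_0$. For $s\le|a|$ use Eq.~(\ref{eq:logs}). For $s>|a|$
use the fact that $Y/\sqrt{a^2+s^2}$ has a bounded density.

Why can a few points not control the posterior? Suppose that an amplitude
$\psi$ far from the truth is favored because it is large at those points.
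Adding a small multiple $t\psi$ to a good amplitude captures this
advantage, less about $\ln(1/t^2)$ per point. The danger is that the sum
may vanish at other data points. But if $t$ has the Cauchy density
$\tau/[\pi(\tau^2+t^2)]$, such cancellations cost nothing on average. The
Poisson integral for the half-plane gives, for real $a$ and $a'$,
\begin{equation}
\E\ln(a+ta')^2=\ln(a^2+\tau^2a'^2),\quad
\E\ln(1+t^2)=2\ln(1+\tau),\quad
\E\frac1{1+t^2}=\frac1{1+\tau}.
\label{eq:cauchy}
\end{equation}

Fix the data and $0<\tau\le1/2$. We may suppose that $G(A_r)>0$. The
conditional law $\rho=G(\,\cdot\,|A_r)$ is symmetric under
$\psi\to-\psi$. Its relative entropy with respect to $\mu_N$ is finite,
and equals
\begin{equation}
D=\E_\rho\ln M-\ln G(A_r)-\ln\int M\,d\mu_N .
\label{eq:D}
\end{equation}
Draw $\psi\sim\rho$, $\xi\sim\mu_N$ and $t$ independently, and put
\begin{equation}
\psi_t=\frac{h+\xi+t\psi}{\sqrt{1+t^2}} .
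\end{equation}
For fixed $t$ and $h=0$, this is an Ornstein--Uhlenbeck evolution of
$\rho$, and its relative entropy is at most $t^2D/(1+t^2)$ \cite{Gross}.
By the Cameron--Martin formula, the shift by $h$ adds
$(\frac12\|h\|_\mu^2+N\|h\|^2)/(1+t^2)$; the cross term vanishes by
symmetry. Jensen's inequality therefore gives
\begin{equation}
\ln\int M\,d\mu_N\ge\E[\ln M(\psi_t)\,|\,t]
-\frac{t^2D+\frac12\|h\|_\mu^2+N\|h\|^2}{1+t^2}.
\end{equation}
Average over $t$ with Eq.~(\ref{eq:cauchy}), and substitute in
Eq.~(\ref{eq:D}). The result is
\begin{equation}
\ln G(A_r)\le\sum_i\E\ln\Theta_i+2N\ln(1+\tau)
+\frac{\frac12\|h\|_\mu^2+N\|h\|^2-D}{1+\tau},
\end{equation}
where
\begin{equation}
\Theta_i=\frac{\psi(x_i)^2}{(h+\xi)(x_i)^2+\tau^2\psi(x_i)^2}
\le\frac1{\tau^2}.
\end{equation}
Each likelihood ratio is now bounded above, wherever the point lies.
Multiplying by $1+\tau$, and using $\ln G(A_r)\le0$, we find
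\begin{equation}
2\ln G(A_r)\le\sum_i\E\ln\Theta_i-D+\tfrac12\|h\|_\mu^2+N\|h\|^2
+N\tau\Big(3+2\ln\frac1\tau\Big).
\label{eq:compare}
\end{equation}

Put $q(x)=h(x)^2+K(x,x)$, and call $x$ exceptional if $\Qb(x)>4q(x)$. At
such a point $\Qb\le4(\sqrt{\Qb}-|h|)^2$, so the exceptional set has
probability at most $4H(h)^2$. Let $I$ be the set of indices $i$ for
which $\bar x_i$ is exceptional or has been replaced. Define $f=0$ on the
exceptional set, and elsewhere
\begin{equation}
f(x)=2\Big(\sqrt{\Qb(x)/q(x)}-1\Big)+C_0K(x,x)/q(x).
\end{equation}
Then $-2\le f\le2+C_0$. Write
$l_i(\psi)=\psi(\bar x_i)^2/\Qb(\bar x_i)+\tau$, which involves only the
unaltered sample. For $i\notin I$, Eq.~(\ref{eq:anti}) and
$\ln z\le2(\sqrt z-1)$ give
$\E\ln\Theta_i\le\E_\rho\ln l_i+f(\bar x_i)$. For $i\in I$ we use
$\Theta_i\le\tau^{-3}l_i$. Finally, Jensen's inequality gives
$\E_\rho\ln\prod_il_i-D\le\ln\int_{A_r}\prod_il_i\,d\mu_N$. So
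Eq.~(\ref{eq:compare}) becomes
\begin{equation}
2\ln G(A_r)\le\ln J+Y+3|I|\ln\frac1\tau
+\Big[\tfrac12\|h\|_\mu^2+\Lambda+2m
+N\tau\Big(3+2\ln\frac1\tau\Big)\Big],
\label{eq:four}
\end{equation}
where
\begin{equation}
J=\int_{A_r}\prod_i\Big(l_i(\psi)\,e^{1-\|\psi\|^2}\Big)\,d\mu,\qquad
Y=\sum_if(\bar x_i)+N(\|h\|^2-1).
\end{equation}

The integral $J$ is handled by established methods. We sum square roots
over cells, as Walker did \cite{Walker}, using a test function of Baraud
and Birg\'e \cite{BB}. Expectations are now over the sample.

\medskip\noindent{\bf Lemma 1.} {\em If $Nr\ge1728\Lambda$, then
$\E\sqrt J\le2\exp(C\Lambda+N\tau-Nr/2304)$.}

\medskip\noindent{\em Proof.} Write $J(B)$ for the contribution of a set
$B\subset A_r$, and put $\delta=\sqrt r/24$. Call a mode low if
$2Nv_j\ge1$. There are at most $3\Lambda$ low modes. Let $\psi_\perp$ be
the sum of the others. Since $(1-z)^{-1}\le1+2z$ on $[0,1/2]$, we have
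$\int e^{N\|\psi_\perp\|^2/2}d\mu\le e^\Lambda$. Also,
$\E\,l_i\,e^{1-\|\psi\|^2}\le e^\tau$. Hence the part of $A_r$ with
$\|\psi_\perp\|>\delta$ contributes at most
$\exp(N\tau+\Lambda-Nr/1152)$ to $\E J$.

Divide the rest of $A_r$ into cells by a cubic grid of spacing
$N^{-1/2}$ in the low modes. Each cell $B$ has diameter at most
$3\delta=\sqrt r/8$. Choose $\psi_B\in B$, and put
\[
\Delta=H(\psi_B)\ge\sqrt r,\qquad
g=\frac{\sqrt{\Qb}-|\psi_B|}{\sqrt{\Qb}+|\psi_B|}\in[-1,1],
\]
with $0/0=0$. Then $\int(\psi_B^2-\Qb)g=-\Delta^2$, while
$\int\Qb g^2$ and $\int\psi_B^2g^2$ are at most $\Delta^2$. For
$\psi\in B$, expanding $|\psi|$ about $|\psi_B|$ gives
$\int(\psi^2-\psi_B^2)g\le\Delta^2/64+\Delta^2/4$. With
$b_i=1+g(\bar x_i)/4$, the bound $z\le e^{z-1}$ yields
\[
\E\,b_il_i\,e^{1-\|\psi\|^2}\le
\exp\Big(\tfrac14\!\int\psi^2g+\tfrac54\tau\Big),\qquad
\E\,b_i^{-1}\le\exp\Big(-\tfrac14\!\int\Qb g+\tfrac1{12}\Delta^2\Big).
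\]
The product of these bounds is at most $e^{-r/10+2\tau}$. By the
Cauchy--Schwarz inequality,
\[
\E\sqrt{J(B)}\le\Big(\E\,J(B)\prod_ib_i\Big)^{1/2}
\Big(\E\prod_ib_i^{-1}\Big)^{1/2}\le\sqrt{\mu(B)}\,e^{-Nr/20+N\tau}.
\]
Let $p_n$ be the probability that $y_j$ lies in the $n$th grid interval,
and put $a^2=1+Nv_j$. The Cauchy--Schwarz inequality with weights
$1+n^2/a^2$ gives $\sum_n\sqrt{p_n}\le C\sqrt a$. Multiplying over the
low modes, we get $\sum_B\sqrt{\mu(B)}\le e^{C\Lambda}$. The lemma
follows from subadditivity of the square root. $\Box$

\medskip
To bound $Y$, apply the identity
$2a^2(a/b-1)=a^2-b^2+(a-b)^2(1+2a/b)$ with $a=\sqrt{\Qb}$ and
$b=\sqrt q$. Off the exceptional set $a/b\le2$, and on it $a^2-b^2>0$.
Therefore
\[
\int\Qb f\le1-\|h\|^2+5\big\|\sqrt{\Qb}-\sqrt q\big\|^2+4C_0\int K(x,x).
\]
Equation~(\ref{eq:trace}) gives
$\|\sqrt{\Qb}-\sqrt q\|^2\le2H(h)^2+2\Lambda/N$, so $\E Y\le CNR$. In the
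same way,
$\int\Qb f^2\le32\|\sqrt{\Qb}-\sqrt q\|^2+8C_0^2\int K(x,x)\le CR$.

Now take $\epsilon=10^{-5}$ and $\tau=(\epsilon r)^2$, and let $r/R$
exceed a sufficiently large absolute constant. We bound the four terms of
Eq.~(\ref{eq:four}) in turn. By Lemma~1 and Markov's inequality,
$\ln J\le-Nr/2400$ except with probability $2e^{-cNr}$. By Bernstein's
inequality, $Y\le\epsilon Nr$ except with probability $e^{-cNr}$. Next
put $k=\epsilon Nr/[6\ln(1/\tau)]\ge cNr/L_r$. Since $\beta\le R/L_r$,
both $m$ and the expected number of exceptional points are at most
$k/e^2$. The binomial tail bound then gives $|I|\le2k$ except with
probability $e^{-k}$, so that $3|I|\ln(1/\tau)\le\epsilon Nr$. The
bracket is at most $2\epsilon Nr$. Altogether,
\begin{equation}
G(A_r)\le e^{-cNr}\quad\hbox{with probability at least }
1-Ce^{-cNr/L_r},
\label{eq:G}
\end{equation}
on an event that depends only on the unaltered sample.

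Does the exact constraint change this conclusion? It does not, because
$M$ is a homogeneous polynomial in the field. Let
$Z=\int Me^{N(1-\|\psi\|^2)}d\mu$.

\medskip\noindent{\bf Lemma 2.} {\em Let $N$ exceed an absolute constant,
and let the data be arbitrary.

(a) If $Nr\ge16$, then
$\int_{A_r}M\,d\sigma\le C(N+1/v_2)^8\,Z\,G(A_{r/2})$.

(b) If $\delta\le1/10$, $N\delta^2\ge8\Lambda$ and
$G(A_{\delta^2})\le1/8$, then $\int M\,d\sigma\ge ce^{-CN\delta^2}Z$.}

\medskip\noindent{\em Proof.} (a) The orthonormal polynomials for the
weight $t$ on $[0,1]$ have squared values $2(k+1)^3$ at $t=0$, where $k$
is the degree. So every real polynomial $F$ of degree at most $N$ obeys
$F(0)^2\le(N+2)^4\int_0^1F(t)^2\,t\,dt$.

Fix $\psi_\flat$ and $\varphi$ in Eq.~(\ref{eq:sigma}), and let $\varrho$
run over $[\varrho_0,\varrho_0+\eta]$, with $\eta=\min(1,v_2)/N$. On this
segment $M$ is the square of such a polynomial, and
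$\varrho\ge\varrho-\varrho_0$. Hence
\[
M\big|_{\varrho_0}\le\frac{(N+2)^4}{\eta^2}
\int_{\varrho_0}^{\varrho_0+\eta}M\,\varrho\,d\varrho .
\]
Since $\varrho^2-\varrho_0^2\le3\eta$, the weight
$p\,e^{N(1-\|\psi\|^2)}$ varies by a bounded factor along the segment.
Since $H$ is 1-Lipschitz and $\eta\le\sqrt r/4$, a segment that starts in
$A_r$ stays in $A_{r/2}$. Integration over $\varphi$ and $\psi_\flat$
proves (a).

(b) Under $\mu_N$, choose an orthonormal basis
$\zeta=(\zeta_1,\ldots,\zeta_k)$, $k\le N$, for the span of the gaussian
variables $\psi(x_i)$. Regression on $\zeta$ gives
$\psi=s\phi+\tilde\psi$. Here $s=|\zeta|$, the function $\phi$ depends
only on $\zeta/s$, and $\tilde\psi$ is independent of $\zeta$, with
$\E\|\tilde\psi\|^2\le\Lambda/N$. The factor $M$ is homogeneous of degree
$2N$ in $\zeta$. Under $G$, therefore, $s$, $\phi$ and $\tilde\psi$ are
still independent, and $\tilde\psi$ has the same law. The variable $s$
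has the chi density $p_n(s)\propto s^{n-1}e^{-s^2/2}$, with $n=2N+k$.

With $G$-probability at least $1-1/8-1/8-2/9>1/2$, we have
\[
\big|\,\|\psi\|-1\big|\le\delta,\qquad\|\tilde\psi\|\le\delta,\qquad
|s-\sqrt n|\le3 .
\]
On this event $|\,s\|\phi\|-1|\le2\delta$. There is an $s_*>0$ with
$\|s_*\phi+\tilde\psi\|=1$, and it obeys $|\,s_*\|\phi\|-1|\le\delta$.
Thus $|s_*-\sqrt n|\le4\delta\sqrt n+5\le\sqrt n/2$. Now
$p_n(\sqrt n)\ge c$, $(\ln p_n)'(\sqrt n)=-1/\sqrt n$, and
$(\ln p_n)''\ge-5$ above $\sqrt n/2$. It follows that
$p_n(s_*)\ge ce^{-CN\delta^2}$. The derivative of
$\|s\phi+\tilde\psi\|^2$ at $s_*$ has magnitude at most
$2\|\phi\|\le1$. Conditioning on $(\phi,\tilde\psi)$ and applying Fatou's
lemma, we obtain
\[
\liminf_{\eta\to0}\frac1{2\eta}\,
G\big(|\,\|\psi\|^2-1|\le\eta\big)\ge ce^{-CN\delta^2}.
\]
By Eq.~(\ref{eq:sigma}) and dominated convergence, the left side is
$Z^{-1}\int M\,d\sigma$. $\Box$

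\medskip
Apply Eq.~(\ref{eq:G}) at the levels $r/2$ and $\delta^2=c_1r$, with
$c_1$ a small absolute constant. When $r/R$ is large enough, the
hypotheses of Lemma~2 hold, because $N\ge Nr\ge(r/R)\ln2$. We obtain
\[
\Pi(A_r)\le C\exp(8NR+Cc_1Nr-cNr/2).
\]
Choosing $c_1$ first and the lower bound on $r/R$ second proves
Eq.~(\ref{eq:main}). For the expected error, integrate over $r$, using
$H^2\le2$ and $L_r\le\ln(e+N)$. The tail contributes at most
$C(\ln N)/N\le CR$. This completes the proof of Theorem~1.

Is the logarithm in $\beta L_\beta$ necessary? Three outcomes suffice to
show that it is. Take $b\le e^{-16}$ and $a=\frac14b\ln(1/b)$. With
counting measure and $v_1=v_2=1$, let
\[
\Qb=\Big(\frac{1-b}2,\frac{1-b}2,b\Big),\quad
e_1=\frac{(1,1,0)}{\sqrt2},\quad
e_2=\Big(\sqrt{\frac{1-a}2},-\sqrt{\frac{1-a}2},\sqrt a\Big).
\]
The choice $h=e_1$, $m=0$ gives $b\le\beta\le2b$. For
$\psi=e_1\cos\varphi+e_2\sin\varphi$ and $z=\sin^2\varphi$, the mean
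log-likelihood is, up to a constant,
\[
(1-b)\ln|1-(2-a)z|+b\ln z .
\]
For $z<1/(2-a)$ this is at most $b\ln b$. For larger $z$ it increases to
$(1-b)\ln(1-a)\ge-2a>b\ln b$. By the law of large numbers the posterior
concentrates at $\pm e_2$ as $N\to\infty$. There
$H^2\ge(\sqrt a-\sqrt b)^2\ge\frac1{16}b\ln(1/b)$, while the second term
of Eq.~(\ref{eq:R}) tends to zero.

We turn from the location of the posterior to its width. Does one saddle
point give the right error bars? From here on the normalization is
imposed only through a Lagrange multiplier. Let $K$ be any covariance
with
\begin{equation}
K(x_i,x_j)\ge0,\qquad K(x_i,x_i)>0,
\label{eq:positive}
\end{equation}
and let $G$ be the centered gaussian law with covariance $K$, reweighted
by $M$. Holy's action on the line, with multiplier $\lambda$, gives
$K=(\kappa/4\lambda)e^{-\kappa|x-x'|}$, where $\kappa^2=2\lambda/\ell^2$.

The classical amplitude solves $\pcl(x)=2\sum_jK(x,x_j)/\pcl(x_j)$.
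Exactly one solution is positive at the data, since the numbers
$a_i=1/\pcl(x_i)$ then minimize the strictly convex, coercive function
$\sum_{ij}K(x_i,x_j)a_ia_j-\sum_i\ln a_i$. The equation says that
\begin{equation}
P_{ij}=\frac{2K(x_i,x_j)}{\pcl(x_i)\pcl(x_j)}
\end{equation}
is doubly stochastic, so it is an instance of Sinkhorn scaling
\cite{Sinkhorn}. As $\bP$ is also positive semidefinite, its eigenvalues
lie in $[0,1]$. Put $u_i=\psi(x_i)/\pcl(x_i)$. Holy's statistic, written
so that it depends only on $Q=\psi^2$, is
\begin{equation}
\chi^2=4\sum_i(|u_i|-1)^2 .
\end{equation}
With $\gamma=1+4\alpha$, define $W$ by the gaussian expectation
\begin{equation}
\E\big[Me^{-\alpha\chi^2}\big]=W(\gamma)\,e^{-N}\prod_i\pcl(x_i)^2 .
\end{equation}
Then $W(1)$ is the ratio of the exact evidence $\E M$ to its classical
value, and $W(\gamma)/W(1)$ is the exact Laplace transform of $\chi^2$
under $G$. The one-loop approximation is
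$W(\gamma)\approx\det(1+\gamma\bP)^{-1/2}$. This determinant is the
$D(\gamma)$ of Ref.~\cite{Holy}.

Standard bounds for the Laplace approximation in many dimensions assume
a single dominant maximum \cite{Laplace}. Related approximations for
permanents and hafnians are known when the scaled entries are $O(1/N)$
\cite{permanents}. Here the entries may be much larger, and many
eigenvalues may crowd near 1.

\medskip\noindent{\bf Theorem 2.} {\em Assume Eq.~(\ref{eq:positive}).
Let $n_\delta$ be the number of eigenvalues of $\bP$ above $1-\delta$,
and put
\begin{equation}
{\cal E}=\inf_{0<\delta\le1/4}\Big[\delta\Tr\bP+n_\delta\ln\frac1\delta
+\frac1\delta\sum_iP_{ii}^2\Big].
\end{equation}
For every data set and $1/2\le\gamma\le\Gamma$,
\begin{equation}
\Big|\ln W(\gamma)+\tfrac12\ln\det(1+\gamma\bP)\Big|\le C_\Gamma\,{\cal E},
\label{eq:oneloop}
\end{equation}
where $C_\Gamma$ depends only on $\Gamma$.}

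\medskip
The main term is of order $\Tr\bP$, the number of effective degrees of
freedom. Taking $\delta=1/4$ shows that ${\cal E}\le C\Tr\bP$ always. So
for every data set $\int e^{\chi^2/8}dG\le e^{C\Tr\bP}$: all the other
saddle points together cannot raise the order of $\chi^2$. Expanding the
determinant for $|\alpha|\le1/8$ gives
\[
\ln\int e^{-\alpha\chi^2}dG=-2\alpha\Tr\frac{\bP}{1+\bP}
+O(\alpha^2\Tr\bP+{\cal E}).
\]
Whenever ${\cal E}=o(\Tr\bP)$, Chernoff's bound then shows that
$\chi^2/(2\Tr[\bP(1+\bP)^{-1}])\to1$ in posterior probability.

Some term like $n_\delta$ must appear. If $\bP$ consists of $k$ constant
blocks of size $n$, then $W(1)=[e^n(2n-1)!!/(2n)^n]^k$, which tends to
$2^{k/2}$ as $n\to\infty$. The one-loop value is $2^{-k/2}$. It misses
the $2^k$ choices of sign for $k$ isolated clusters.

For the proof of Theorem~2, let constants depend on $\Gamma$. Before
reweighting, $u$ is gaussian with covariance $\bP/2$. Write $u={\bf1}+w$
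and use $\bP{\bf1}={\bf1}$ to shift this gaussian. We get
$W(\gamma)=\E\exp[-\gamma|w|^2+\sum_iV(w_i)]$, where $w$ is centered with
covariance $\bP/2$, and
\[
V(w)=\ln(1+w)^2-2w+w^2+4(\gamma-1)\max(-1-w,0).
\]
Absorbing $e^{-\gamma|w|^2}$ into the measure produces the factor
$\det(1+\gamma\bP)^{-1/2}$, and leaves $w_i$ with variance at most
$P_{ii}/2$. By Eq.~(\ref{eq:logs}), the mean of $V(w_i)$ is then at least
$-CP_{ii}^2$. Jensen's inequality gives the lower bound in
Eq.~(\ref{eq:oneloop}).

The upper bound must account for every pattern of signs. We use Ball's
form of the Brascamp--Lieb inequality \cite{BL}. If unit vectors
$\theta_i\in\mathbb R^n$ and numbers $c_i>0$ satisfy
$\sum_ic_i\theta_i\theta_i^T=1$, then for $f_i\ge0$
\[
\int\prod_if_i(\theta_i\cdot y)^{c_i}\,dy
\le\prod_i\Big(\int f_i(t)\,dt\Big)^{c_i}.
\]
Suppose that $B$ is positive semidefinite, $b>0$, and
$A=B+b\sum_i\omega_i\omega_i^T$ is positive definite. Put
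$c_i=b\,\omega_i^TA^{-1}\omega_i\le1$. Write $y^TBy$ as a sum of squares,
take $f(t)=e^{-t^2}$ for each of them, and change variables to
$A^{1/2}y$. The inequality becomes
\begin{equation}
\int e^{-y^TBy}\prod_iF_i(\omega_i\cdot y)\,dy\le
\frac{\pi^{n/2}}{\sqrt{\det A}}\prod_i
\Big[\sqrt{\frac b{\pi c_i}}\int F_i(t)^{1/c_i}dt\Big]^{c_i}.
\label{eq:BL}
\end{equation}
A factor with $c_i=0$ is read as $F_i(0)$.

Let $p_a>0$ be the nonzero eigenvalues of $\bP$, and $y_a$ the
corresponding coordinates of $u$. Then
\begin{equation}
W(\gamma)=\prod_a(\pi p_a)^{-1/2}\int
\exp\Big[-\sum_a(p_a^{-1}-1)y_a^2-\sum_iU(|u_i|)\Big]dy,
\label{eq:wells}
\end{equation}
where
\[
U(t)=\gamma(t-1)^2+2(t-1-\ln t)\ge\tfrac12(t-1)^2 .
\]
Each $u_i$ sits in a double well. A single use of Eq.~(\ref{eq:BL}) would
count both wells for every degree of freedom. We use it twice, so that
the modes with eigenvalues near 1 choose the well for all the others.

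Fix $\delta\le1/4$, and write $u=z+w$, where $z$ is the projection on the
eigenvalues above $1-\delta$. The other eigenvalues obey
$p_a^{-1}-1\ge\delta$. So the quadratic form in Eq.~(\ref{eq:wells}) is
at least $\delta\sum_iw_i^2+y^TBy$, where
$B={\rm diag}(p_a^{-1}-1-\delta)$ acts on the coordinates of $w$. At
fixed $z$, apply Eq.~(\ref{eq:BL}) to the integral over $w$, with
\[
\omega_i\cdot y=w_i,\qquad b=1+\gamma,\qquad
F_i(t)=e^{-U(|z_i+t|)-\delta t^2}.
\]
Here $A={\rm diag}(p_a^{-1}+\gamma-\delta)$, and hence
$c_i\le(1+\gamma)P_{ii}$.

For real $u$ and $z$ we have
\[
2\delta U(|u|)+\delta(u-z)^2\ge\delta\big[(|u|-1)^2+(u-z)^2\big]
\ge\frac\delta4\Big[(|z|-1)^2+1_{\{uz<0\}}\Big].
\]
The indicator suppresses the wrong well. The remaining part of the
potential is $(1-2\delta)U$. Since $U''(1)=2(1+\gamma)$, Laplace's method
in one variable gives
\[
\int_0^\infty e^{-U(t)/s}\,dt\le\sqrt{\frac{\pi s}{1+\gamma}}\,(1+Cs),
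\qquad0<s\le2 .
\]
Take $s=c_i/(1-2\delta)$. The $i$th factor in Eq.~(\ref{eq:BL}) is then
at most
\[
e^{-\delta(|z_i|-1)^2/4}
\Big[\frac{(1+e^{-\delta/4c_i})(1+Cc_i)}{\sqrt{1-2\delta}}\Big]^{c_i}
\le\exp\Big[-\frac\delta4(|z_i|-1)^2+C\delta c_i+\frac{Cc_i^2}\delta\Big].
\]
This bound extends to $z_i=0$ by continuity, and is immediate when
$c_i=0$.

Apply Eq.~(\ref{eq:BL}) again to the integral over $z$, now with $B=0$
and $b=1$. Each bracket is at most $4/\sqrt\delta$, and the exponents sum
to $n_\delta$. Thus
\[
\int\prod_ie^{-\delta(|z_i|-1)^2/4}\,dz\le(16\pi/\delta)^{n_\delta/2}.
\]
Collecting the factors,
\[
W(\gamma)\le\Big(\frac C\delta\Big)^{n_\delta/2}
\prod_{p_a\le1-\delta}\big[1+(\gamma-\delta)p_a\big]^{-1/2}
\exp\Big(C\delta\Tr\bP+\frac C\delta\sum_iP_{ii}^2\Big).
\]
The product is at most
$C^{n_\delta}e^{\delta\Tr\bP/2}\det(1+\gamma\bP)^{-1/2}$. This proves
Theorem~2.

What happens for a large random sample? The exponential propagator is
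positive definite in every dimension, and Holy's formula has a
counterpart in each.

\medskip\noindent{\bf Corollary 2.} {\em Let $\Qb$ be continuous and
positive on a closed cube of volume $X$ in $\mathbb R^d$, and zero
outside it. Let the $x_i$ be independent draws from $\Qb$, and take
$K\propto e^{-\kappa|x-x'|}$. Suppose that $\kappa\to\infty$ and
$\kappa^d\ln N/N\to0$. Then ${\cal E}=o(\Tr\bP)$ in probability, and for
each $\alpha\ge-1/8$,
\begin{equation}
\kappa^{-d}\ln\int e^{-\alpha\chi^2}dG\longrightarrow
-\frac X2\int\frac{d^dk}{(2\pi)^d}\,
\ln\frac{1+(1+4\alpha)\,\hat p(k)}{1+\hat p(k)}
\label{eq:limit}
\end{equation}
in probability, where $\hat p(k)=(1+|k|^2)^{-(d+1)/2}$.}

\medskip
For $d=1$ the right side is $-(X/\sqrt2)(\sqrt{1+2\alpha}-1)$. This is
the exponent found in Ref.~\cite{Holy}, and $\chi^2$ concentrates at the
value $\kappa X/\sqrt2$ predicted there.

\medskip\noindent{\em Proof.} Constants may depend on $\Qb$ and $d$, and
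limits are in probability. Let $g_\kappa(x)\propto e^{-\kappa|x|}$ have
unit integral. The Fourier transform of $g_1$ is $\hat p$. Write
\[
P_{ij}=a_iP^0_{ij}a_j,\qquad
P^0_{ij}=\frac{g_\kappa(x_i-x_j)}{N\sqrt{\Qb(x_i)\Qb(x_j)}},
\]
with $a_i>0$, and let $1+\epsilon_i$ be the row sums of $\bP^0$. Given
$x_i$, the row sum has variance $O(\kappa^d/N)$. Its mean is bounded, and
tends to 1 at interior points. Hence $\sum_i\epsilon_i^2=o(N)$.

By the binomial tail bound, with probability tending to one every $x_i$
has at least $cN/\kappa^d$ sample points within distance $1/\kappa$. The
rows of $\bP^0$ belonging to two such neighbors agree up to a bounded
factor. Since $1/a_i=\sum_jP^0_{ij}a_j$, so do their values of $a$.
Restricting this sum to neighbors gives $1/a_i\ge ca_i$. Therefore
$a_i\le C$, and $\sum_iP_{ii}^2\le C\kappa^{2d}/N=o(\kappa^d)$. Moreover,
\[
0\le(a-{\bf1})^T\bP^0(a-{\bf1})
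=-\sum_i\frac{(a_i-1)^2}{a_i}-\sum_i(a_i-1)\epsilon_i ,
\]
so $\sum_i(a_i-1)^2\le C\sum_i\epsilon_i^2=o(N)$.

Choose Hilbert space vectors with
$\langle\phi_x,\phi_{x'}\rangle=g_\kappa(x-x')$. The nonzero spectrum of
$\bP$ is that of
\[
\frac1N\sum_i\frac{a_i^2}{\Qb(x_i)}\,\phi_{x_i}\otimes\phi_{x_i}.
\]
Replacing each $a_i$ by 1 changes this operator by $o(\kappa^d)$ in trace
norm. What remains is an average of independent operators with mean
$T=\int_{\rm cube}\phi_x\otimes\phi_x\,dx$. By a variance bound, it
differs from $T$ by $O(\kappa^d/\sqrt N)=o(\kappa^{d/2})$, both in trace
and in Hilbert--Schmidt norm. Both $\bP$ and $T$ have norm at most 1 and
trace $O(\kappa^d)$. Telescoping their $n$th powers gives, for each
$n\ge1$,
\[
\Tr\bP^n=\Tr T^n+o(\kappa^d)
=\kappa^dX\int\frac{d^dk}{(2\pi)^d}\,\hat p(k)^n+o(\kappa^d).
\]
The last step is dominated convergence in the integral of $n$ factors
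$g_\kappa$ around a cycle.

Thus the measure on $[0,1]$ with weight $\kappa^{-d}p_a$ at each
eigenvalue $p_a$ converges weakly. Its limit is nonzero and has no atom
at 1. Letting $N\to\infty$ and then $\delta\to0$ shows that
${\cal E}=o(\kappa^d)=o(\Tr\bP)$. Integrating the continuous function
$p^{-1}\ln(1+\gamma p)$ gives the limit of the determinant, and Theorem~2
gives Eq.~(\ref{eq:limit}). $\Box$

\medskip
The amplitude was introduced to keep a density non-negative, and it turns
out to have two further consequences. First, it makes Bayes' rule
robust: under Eq.~(\ref{eq:assume}) the support of the prior alone
decides consistency, and a small fraction of arbitrary points does little
harm. Second, for a non-negative propagator it reduces the fluctuations
to a problem about a doubly stochastic matrix, from which the error of
the one-loop calculation can be bounded for the data at hand. The second
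result concerns the exponent of the Laplace transform, with the
constraint imposed by a multiplier; it does not establish exact quantiles
of $\chi^2$. The first assumes a prior chosen before the data are seen,
and does not cover a smoothing length estimated from them.

\begin{thebibliography}{99}

\bibitem{Freedman}
D.~A. Freedman, Ann.\ Math.\ Stat. {\bf 34}, 1386 (1963).

\bibitem{KLtheory}
L. Schwartz, Z. Wahrsch.\ Verw.\ Geb. {\bf 4}, 10 (1965); A. Barron,
M.~J. Schervish, and L. Wasserman, Ann.\ Stat. {\bf 27}, 536 (1999);
S. Ghosal, J.~K. Ghosh, and A.~W. van der Vaart, Ann.\ Stat. {\bf 28},
500 (2000). For a recent example see {\em Posterior consistency of
infinite Gaussian mixtures with Kullback-Leibler support},
arXiv:2612.37389.

\bibitem{vdVvZ}
A.~W. van der Vaart and J.~H. van Zanten, Ann.\ Stat. {\bf 36}, 1435
(2008). The terms $\|h\|_\mu^2+\Lambda$ in Eq.~(\ref{eq:R}) play the role
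of their concentration function.

\bibitem{KvdV}
B.~J.~K. Kleijn and A.~W. van der Vaart, Ann.\ Stat. {\bf 34}, 837
(2006).

\bibitem{ratios}
B.~J.~K. Kleijn and Y.~Y. Zhao, arXiv:1308.1263, Theorem 3.4; see also
L. Birg\'e, J. Stat.\ Plann.\ Inference {\bf 166}, 67 (2015). The
comparison of truncated log-likelihood ratios with the Hellinger
distance, at the price of a logarithm, appears in W.~H. Wong and X. Shen,
Ann.\ Stat. {\bf 23}, 339 (1995).

\bibitem{Birge}
L. Birg\'e, Ann.\ Inst.\ H. Poincar\'e Probab.\ Stat. {\bf 42}, 273
(2006).

\bibitem{BB}
Y. Baraud and L. Birg\'e, Ann.\ Stat. {\bf 48}, 3699 (2020);
arXiv:1711.08328.

\bibitem{pseudo}
E.~M. Khribch and P. Alquier, arXiv:2601.07325; Y. Baraud and G. Romon,
arXiv:2605.03674.

\bibitem{GG}
I.~J. Good and R.~A. Gaskins, Biometrika {\bf 58}, 255 (1971).

\bibitem{BCS}
W. Bialek, C.~G. Callan, and S.~P. Strong, Phys.\ Rev.\ Lett. {\bf 77},
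4693 (1996).

\bibitem{Holy}
T.~E. Holy, Phys.\ Rev.\ Lett. {\bf 79}, 3545 (1997).

\bibitem{KPM}
M. Kozdoba, B. Perets, and S. Mannor, arXiv:2307.13763.

\bibitem{MM}
P. McCullagh and J. M{\o}ller, Adv.\ Appl.\ Probab. {\bf 38}, 873 (2006).

\bibitem{WB}
C.~J. Walder and A.~N. Bishop, arXiv:1701.03535.

\bibitem{GL}
J.~A. Grant and D.~S. Leslie, arXiv:1906.08799.

\bibitem{Gross}
If $\xi$ is a standard gaussian vector independent of $Y$, and $|s|\le1$,
the relative entropy of $sY+\sqrt{1-s^2}\,\xi$ with respect to $\xi$ is
at most $s^2$ times that of $Y$. This is the integrated form of the
logarithmic Sobolev inequality of L. Gross, Am.\ J. Math. {\bf 97}, 1061
(1975); see D. Bakry, I. Gentil, and M. Ledoux, {\em Analysis and
Geometry of Markov Diffusion Operators} (Springer, Cham, 2014), Chap.~5.
It extends to countably many coordinates because relative entropy is the
supremum of its values on finite sets of coordinates.

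\bibitem{Walker}
S. Walker, Ann.\ Stat. {\bf 32}, 2028 (2004).

\bibitem{Sinkhorn}
R. Sinkhorn, Ann.\ Math.\ Stat. {\bf 35}, 876 (1964).

\bibitem{Laplace}
Z. Shun and P. McCullagh, J. R. Stat.\ Soc.\ B {\bf 57}, 749 (1995);
V. Spokoiny, SIAM/ASA J. Uncertain.\ Quantif. {\bf 11}, 1044 (2023).

\bibitem{permanents}
P. McCullagh, J. Stat.\ Comput.\ Simul. {\bf 84}, 404 (2014); Z. Yi,
arXiv:2609.04079. Spectral upper bounds for permanents of positive
semidefinite doubly stochastic matrices are given by Y. Han and
J. Niles-Weed, arXiv:2408.09341. By Wick's theorem, $\E M$ is a hafnian.

\bibitem{BL}
H.~J. Brascamp and E.~H. Lieb, Adv.\ Math. {\bf 20}, 151 (1976);
K. Ball, in {\em Geometric Aspects of Functional Analysis}, Lecture Notes
in Mathematics Vol.~1376 (Springer, Berlin, 1989), p.~251. Ball used the
inequality to bound integrals over subspaces, in his work on sections of
the cube.

\end{thebibliography}

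\end{document}
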